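# The Exact Worst-Case Prediction Risk of Two-Way Truncated Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article determines how accurately any method can fit the two-way truncated linear regression (TWT-LR) model, in which each predictor carries two unknown thresholds. Suppose that $s$ of $p$ predictors are active, the errors are Gaussian with known variance $\sigma^2$, the predictors are bounded, the coefficients are polynomially bounded, and $\log p=o(n)$. The minimax in-sample prediction risk, maximized over fixed designs, is shown to be $(1+o(1))\sigma^2\{1-(np)^{-2s/n}\}$. For fixed $p$, this is half of what a count of threshold configurations suggests. The reason is an entropy bound that allows arbitrary dependence among predictors: within a ball, $K$ thresholds behave like at most $(nK)^{K/2}$ configurations rather than $n^K$, up to lower-order factors. A design built from random codes attains the risk formula. It is also shown that, on one design, the extremely thresholding penalty has worst-case risk at least of order $\sigma^2\min(p,n)/n$ for every deterministic tuning parameter, even when $s=1$.

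**KEYWORDS:** Change-points; High dimension; Local entropy; Minimax lower bound; Sharp constant; Thresholds

## 1. Introduction

Threshold regression keeps the interpretation of a linear model while allowing a slope to change with the value of a variable. Much of its theory concerns one threshold variable chosen in advance (Hansen 2000; Lee, Seo, and Shin 2016). Teng and Zhang (2022) instead gave every predictor two thresholds of its own, and fitted the resulting TWT-LR model with an extremely thresholding penalty (ETP). Their theory keeps the dimension and the parameters fixed, and the thresholds then have no first-order effect on coefficient estimation. We ask what remains possible when the dimension grows and the guarantee must be uniform in the parameters.

For change-points along a single ordering, the order of the risk is known. Gao, Han, and Zhang (2020, Theorem 4.1) give the total minimax risk for $k$ constant pieces as order $\sigma^2\log\log n$ when $k=2$ and $\sigma^2k\log(en/k)$ when $k\ge3$. Arias-Castro, Donoho, and Huo (2005) showed that, for detection, the roughly $n^2$ intervals of one ordering behave like $n$ independent candidates. Yao (1988) and Zheng, Eckley, and Fearnhead (2022) studied penalties that prevent spurious change-points. These arguments use the partition of the sample into intervals, which is lost when thresholds lie on different, dependent predictors.

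For sparse linear regression, minimax prediction rates were obtained by Raskutti, Wainwright, and Yu (2011) and Verzelen (2012). We adopt the latter's worst-case design criterion. Guo et al. (2024) found a sharp estimation constant under Gaussian designs, and Ferrere, Gamboa, and Loubes (2026) obtained rates for smooth additive models under dependent designs. For the TWT-LR model, the best general bound we know comes from model selection theory (Birgé and Massart 2001), applied to its $\binom ps(n+1)^{2s}$ linear submodels. That approach gives the order $\sigma^2s\log(np)/n$ but not the constant.

This article makes four contributions, under the conditions listed in the abstract. (a) We find the worst-case minimax risk with its constant, from fixed dimension through the range in which consistency fails. (b) We prove a local entropy bound for thresholds on arbitrary orderings, with no eigenvalue, spacing, or jump-size condition. (c) We construct designs that attain the risk formula. (d) We obtain a bound on overfitting that holds for every design, and show that the ETP can be far from minimax.

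Section 2 specifies the model, and Section 3 states the results. Section 4 gives the least favorable construction and some special cases. Section 5 concludes. All proofs are in Appendix A.

## 2. Model Specification

Write $I(\cdot)$ for an indicator, $\|\cdot\|$ for the Euclidean norm, $\mathbb B(g,r)$ for a closed ball, and $[n]=\{1,\dots,n\}$.

### 2.1. Two-Way Truncation on a Fixed Design

Let $\mathbb X=(x_{ij})$ be an $n\times p$ matrix. We observe $Y=f+\sigma\epsilon\in\mathbb R^n$, where

$$
f_i=\beta_0+\sum_{j\in S}\{\beta_{j,1}x_{ij}I(x_{ij}<c_{j,1})+\beta_{j,2}x_{ij}I(x_{ij}>c_{j,2})+\beta_{j,3}x_{ij}\}. \tag{2.1}
$$

Fix a constant $A\ge2$. Let $\mathcal F_s(\mathbb X)$ be the set of vectors (2.1) with $|S|\le s$, thresholds in $[-\infty,\infty]$, and all coefficients at most $\sigma n^A$ in absolute value. The full TWT-LR model has $s=p$.

### 2.2. Chains

A *chain* consists of a permutation $\pi$ of $[n]$, where $\pi(i)$ is the position of row $i$, and weights $w_i\in[-1,1]$ that are monotone in $\pi(i)$. Its columns are

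$$
v(t)=\big(w_iI(\pi(i)\le t)\big)_{i\le n},\qquad t\in[n].
$$

A predictor with values in $[-1,1]$ gives two chains, by sorting it upward and downward. Constant weights give step functions.

Given $K$ chains, not necessarily distinct, and a matrix $\mathbb W\in[-1,1]^{n\times d}$ with $d\le K$, define

$$
\mathcal G=\Big\{\mathbb W\gamma+\sum_{a=1}^K\beta_av_a(t_a):\ t\in[n]^K,\ \|(\beta,\gamma)\|_\infty\le n^A\Big\}. \tag{2.2}
$$

## 3. Estimation and Asymptotic Theory

### 3.1. Estimation

The smallest risk that can be guaranteed without a condition on the dependence among predictors is

$$
R^*(n,p,s)=\sup_{\mathbb X\in[-1,1]^{n\times p}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F_s(\mathbb X)}\frac1nE\|\hat f-f\|^2 .
$$

The infimum is over all estimators, which may depend on $\mathbb X$, $s$, $A$, and $\sigma$.

The ETP fit $\hat f_\lambda$ uses all $p$ predictors and multiplies the linear term in (2.1) by $I(x_{ij}<c_{j,3})$, where $c_{j,3}\in\{-\infty,\infty\}$. It minimizes

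$$
\|Y-f\|^2+\lambda\sum_{j=1}^p\sum_{i=1}^n\{I(x_{ij}<c_{j,1})+I(x_{ij}>c_{j,2})+I(x_{ij}<c_{j,3})\}. \tag{3.1}
$$

Coefficients are fitted by least squares, and thresholds may be infinite or anywhere in the range of the data.

### 3.2. Asymptotic Theory

**Assumption 1.** (a) $\epsilon\sim N(0,I_n)$ and $\sigma$ is known. (b) $|x_{ij}|\le1$, and $A$ is fixed. (c) $n\to\infty$, $1\le s\le p$, and $\log p=o(n)$.

**Theorem 1 (Exact Risk).** Under Assumption 1,

$$
R^*(n,p,s)=(1+o(1))\,\sigma^2\{1-(np)^{-2s/n}\}.
$$

Thus $R^*/\sigma^2\to0$ if and only if $s\log(np)=o(n)$, and in that case $R^*\sim2\sigma^2s\log(np)/n$. For the full model, consistency uniformly over designs and parameters is possible exactly when $p=o(n/\log n)$.

The upper bound rests on the following deterministic result.

**Theorem 2 (Local Entropy).** There is a constant $C$, depending only on $A$, with the following property. For $n\ge2$, every class (2.2), every $g\in\mathbb R^n$, and $1\le\delta\le r$, the set $\mathcal G\cap\mathbb B(g,r)$ can be covered by

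$$
(nK)^{K/2}\exp\big[CK\{(\log n)^{2/3}+\log(r/\delta)\}\big]
$$

balls of radius $3\delta$.

The idea is as follows. If the rows near a threshold are not near other thresholds, then its location either matters little or can be read from $g$. Otherwise the threshold shares nearby rows with others, and their locations reveal most of its own. Every such group has at least two members, so at most $K/2$ locations are free. The same exponent occurs in counting maximal empty orthants (Kaplan et al. 2008), although we do not use that result.

**Corollary 1 (Overfitting).** Suppose Assumption 1(a) and (b) hold, and $Y=f_0+\sigma\epsilon$ with any $f_0\in\mathbb R^n$. Fix $\eta>0$. With probability tending to one as $n\to\infty$, uniformly in $p$, $\mathbb X$, and $f_0$,

$$
\|Y-f_0\|^2-\|Y-f\|^2<(2+\eta)\sigma^2s\log(np)\quad\text{for all }s\in[p],\ f\in\mathcal F_s(\mathbb X).
$$

Hence a penalty of $(2+\eta)\sigma^2\log(np)$ per active predictor selects nothing from pure noise, with probability tending to one. Like the ETP, it does not involve the sizes of the coefficients.

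The constant 2 cannot be lowered. If $p=1$ and the predictor has distinct values in $[1/2,1]$, then (2.1) can isolate any row. This reduces the residual sum of squares of pure noise by $\sigma^2\max_i\epsilon_i^2\sim2\sigma^2\log n$.

**Proposition 1 (ETP).** Let $n\ge4$, $\epsilon\sim N(0,I_n)$, and $x_{ij}=\{(i-j)\bmod n\}/n$. There is an absolute constant $c>0$ such that, for every deterministic $\lambda\ge0$,

$$
\sup_{f\in\mathcal F_1(\mathbb X)}\frac1nE\|\hat f_\lambda-f\|^2\ge c\,\sigma^2\frac{\min(p,n)}{n}.
$$

The proposition concerns the criterion (3.1) itself, without preliminary screening.

**Remark 1.** Some bound on the coefficients is necessary. Take $p=s=1$ and $x_i=M^{i-n}$. As $M\to\infty$, unrestricted multiples of $xI(x<c)$ and $x-xI(x>c')$ approximate any vector with two nonzero entries. One spike among $n$ Gaussian means has total minimax risk $(2+o(1))\sigma^2\log n$ (Johnstone 2019, Chapter 8). Placing a spike in each half of the sample gives twice the risk in Theorem 1.

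**Remark 2.** The same proofs give Theorem 1 for additive step functions with at most two jumps per active predictor. One takes all chain weights equal to one.

## 4. Examples

### 4.1. A Least Favorable Design

Fix $\rho\in(0,1)$, $\alpha>0$, and an integer $m\ge1$. Put

$$
p'=\lfloor p/m\rfloor,\quad s'=\lfloor s/m\rfloor,\quad u=\lfloor s'/\log n\rfloor,\quad G=s'-2u .
$$

Let $B$ and $L=L_1+L_2$ be integers with $GBL\le n$; they are chosen in Appendix A.3. Divide the first $GBL$ rows into $G$ consecutive segments of $B$ blocks each. Each block has a left part of $L_1$ rows followed by a right part of $L_2$ rows.

Each predictor *marks* each row independently with probability $\rho$. The ordering $\pi_j$ keeps the parts in their natural order and puts the unused rows last. The rows marked by $j$ come last within each left part and first within each right part. For small $\zeta>0$, set

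$$
x_{ij}=1-\zeta\{1-\pi_j(i)/n\}.
$$

For any block and any predictors $j,j'$, there are then thresholds $c,c'$ for which

$$
I(x_{ij}>c)+I(x_{ij'}<c')-1 \tag{4.1}
$$

is the indicator of the block's left rows marked by $j$ together with its right rows marked by $j'$.

To define a prior, take $m$ disjoint groups of $p'$ predictors. Start each group with a *pool* of $u$ fixed members. For each segment in turn, make two draws, independently of the marks.

1. Choose a block uniformly. In each group, choose $j$ uniformly among the predictors that have never been in the pool, and add it to the pool.
2. In each group, choose $j'$ uniformly from the pool, and remove it.

Let $f^\circ$ be $\alpha$ times the sum of the resulting $mG$ vectors (4.1). At most $m(u+G)\le s$ predictors are used, and each receives at most one threshold of each kind. In each group, the first draw has at least $p'-s'+u+1\ge p'/\log n$ choices, and the second has $u+1\ge s'/\log n$.

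For $m=1$, a pair of thresholds thus carries a location and two labels. These have about $n/s$, $p$, and $s$ possible values, whose product is the $np$ in Theorem 1.

### 4.2. Special Cases

Table 1 compares Theorem 1 with twice the logarithm of the number of linear submodels.

**Table 1.** First-order values, for fixed $\gamma>0$.

| Regime | $nR^*/\sigma^2$ | $2\log\{\binom ps(n+1)^{2s}\}$ |
|---|---|---|
| $s=p$ fixed | $2p\log n$ | $4p\log n$ |
| $s=p\sim n^\gamma$, $\gamma<1$ | $2(1+\gamma)p\log n$ | $4p\log n$ |
| $s$ fixed, $p\sim n^\gamma$ | $2(1+\gamma)s\log n$ | $2(2+\gamma)s\log n$ |
| $s=p\sim\gamma n/\log n$ | $(1-e^{-4\gamma})n$ | $4\gamma n$ |

The second row shows that the worst-case risk is not additive over predictors. It exceeds $p$ times the risk for one predictor by the factor $1+\gamma$.

## 5. Conclusion

Under Assumption 1, the best uniform prediction guarantee for the TWT-LR model is asymptotically $\sigma^2\{1-(np)^{-2s/n}\}$. In the entropy that governs this risk, at most half of the threshold locations are free, whatever the dependence among predictors.

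The upper bound holds for every bounded design, while the matching lower bound uses highly collinear designs. A particular design may be easier. The upper bound also comes from the minimax theorem and does not supply an efficient algorithm. Efficient attainment of the constant, and adaptation to $s$ with the same constant, are not settled here.

## Appendix A. Proofs

Set $\sigma=1$, $h=\log(np)$, and $H=sh$. The constant $C$ may change from line to line. Write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{MI}$ for mutual information. We use three standard facts.

**(F1)** If $Z$ is standard Gaussian and independent of $f$, then $\mathrm{MI}(f;f+\nu Z)\le E\|f-g\|^2/(2\nu^2)$ for each fixed $g$.

**(F2)** Let $f$ be a bounded random vector and $Y_t=tf+B_t$, where $B_t$ is an independent standard Brownian motion in $\mathbb R^n$. Put $\mathcal I(t)=\mathrm{MI}(f;Y_t)$ and $\mathcal M(t)=n^{-1}E\|f-E(f\mid Y_t)\|^2$. Then $\mathcal M$ is continuous and nonincreasing, and $\mathcal I'=n\mathcal M/2$ (Guo, Shamai, and Verdú 2005).

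**(F3)** For a compact set of Gaussian means, the minimax squared-error risk is the supremum of the Bayes risks over finitely supported priors (Wald 1950).

### A.1. Proof of Theorem 2

The class lies in $n^K$ subspaces of dimension at most $2K$. A volume bound therefore proves the claim when $K>n$ or $n$ is bounded. Assume that $K\le n$ and that $n$ is large.

Replace all weights of absolute value at most $n^{-A-2}$ by zero. This preserves monotonicity and moves each vector by at most $1\le\delta$. It now suffices to cover the new class, intersected with $\mathbb B(g,2r)$, by balls of radius $2\delta$. Put

$$
D=\lceil e^{(\log n)^{1/3}}\rceil,\quad \Lambda=e^{(\log n)^{2/3}},\quad J=\lceil\log n/\log D\rceil,\quad N=D^J<nD .
$$

Append $N-n$ zero rows to all vectors and matrices, and place them last in every ordering.

For $0\le k\le J$, divide each chain into consecutive sets of $\ell_k=N/D^k$ rows, called *cells* of level $k$. Each cell of level $k<J$ has $D$ children.

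A cell is *regular* if its weights are all zero, or if their absolute values all lie in one interval $(2^{-q-1},2^{-q}]$ with $q$ an integer. Singletons and subcells of regular cells are regular. By monotonicity, a chain has at most $C\log n$ irregular cells at each level. It therefore has at most $CDJ\log n$ maximal regular cells.

**Step 1: Rounding the thresholds.** Fix $f$ in the set to be covered, with parameters $t$ and $\theta=(\beta,\gamma)$. Let $I_a^k$ be the level-$k$ cell of chain $a$ that contains position $t_a$. Define

$$
o_k(a,b)=\frac{|I_a^k\cap I_b^k|}{\ell_k},\qquad e_k(a)=\beta_a^2\sum_{i\in I_a^k}w_{ai}^2,\qquad \tau=\frac{\delta^2}{8KJ}.
$$

Start with $V_0=[K]$, and for $a\in V_k$ put $d_k(a)=\sum_{b\in V_k\setminus\{a\}}o_k(a,b)$. A chain $a\in V_k$ *stops* at level $k<J$ if

$$
I_a^k\text{ is regular},\qquad d_k(a)\le\frac1{2D},\qquad e_k(a)\le\tau .
$$

The members of $V_k$ that do not stop form $V_{k+1}$, and all members of $V_J$ stop at level $J$. Let $k_a$ be the stopping level of $a$. Move $t_a$ to the last position $\tilde t_a$ of $I_a^{k_a}$, keep the coefficients, and call the resulting vector $\tilde f$.

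Let $U_k$ be the set of chains that stop at level $k<J$. By Cauchy–Schwarz in each row, their combined change has squared norm at most

$$
\sum_{a\in U_k}\beta_a^2\max_{i\in I_a^k}w_{ai}^2\ \ell_k\{1+d_k(a)\}\le8\tau|U_k|.
$$

Chains that stop at level $J$ do not change. Hence $\|\tilde f-f\|\le(8\tau KJ)^{1/2}=\delta$, and $\tilde f\in\mathbb B(g,3r)$.

Let $\mathcal T$ be the set of vectors $\tilde t$ that arise. For each of them, the possible $\tilde f$ have a $\delta$-net of size at most $(1+6r/\delta)^{2K}$. It remains to bound $|\mathcal T|$.

Choose one representative $(t,\theta)$ for each element of $\mathcal T$, and let $T$ be uniform on $\mathcal T$. All the objects above become functions of $T$, and $\log|\mathcal T|=\mathrm{Ent}(T)$.

**Step 2: Counting thresholds that overlap.** At level $k$, start from $V_k$ and repeatedly delete a member whose total overlap $o_k$ with the other remaining members is below $D^{-2}$. Let $Q_k$ be the set that remains. The pairs removed have total overlap at most $KD^{-2}$, so

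$$
\#\{a\in V_k\setminus Q_k:\ d_k(a)>1/(2D)\}\le4K/D. \tag{A.1}
$$

Let $Q=\bigcup_kQ_k$. For $a\in Q$, let $q_a$ be the largest $k$ with $a\in Q_k$. Then

$$
\sum_{b\in Q\setminus\{a\}:\ q_b\ge q_a}o_{q_a}(a,b)\ge D^{-2}\qquad(a\in Q). \tag{A.2}
$$

Fix $Q$ and $(q_a)$. Every term in (A.2) is determined by the tuple of cells $(I_a^{q_a})_{a\in Q}$. Multiplying the inequalities shows that the number of tuples satisfying (A.2) is at most

$$
D^{2K}\sum_\phi\ \sum_{\text{all tuples}}\ \prod_{a\in Q}o_{q_a}(a,\phi(a)). \tag{A.3}
$$

Here $\phi:Q\to Q$ ranges over maps with $\phi(a)\ne a$ and $q_{\phi(a)}\ge q_a$.

Suppose $\phi$ has $c$ cycles. Since it has no fixed point, $c\le K/2$. Choose one root on each cycle and bound its factor by one. The remaining arrows form a forest. Sum over the cells, starting at the leaves. Each nonroot contributes exactly one, because the cells of its chain at its level partition the rows. Each root contributes at most $N$. The inner sum in (A.3) is thus at most $N^c$.

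There are at most $4^KK^{K-c}$ maps with $c$ cycles. Indeed, there are at most $2^K$ sets of roots and $K^{K-c}$ choices for the images of the other points. Each root maps into its own tree, and the product of the tree sizes is at most $2^K$. Since $N\ge K$, (A.3) is at most

$$
D^{2K}\sum_{c\le K/2}4^KK^K(N/K)^c\le(8D^2)^K(NK)^{K/2}.
$$

Let $\Omega$ record $(k_a)$, $Q$, $(q_a)$, the cells $(I_a^{q_a})_{a\in Q}$, and the maximal regular cell containing each $t_a$. The preceding counts give

$$
\mathrm{Ent}(\Omega)\le\tfrac K2\log(nK)+CK\log D. \tag{A.4}
$$

**Step 3: Revealing the other cells.** Put $\nu=r/\sqrt K$. Introduce the auxiliary observation $Y^*=\tilde f+\nu Z$, with $Z$ standard Gaussian and independent of $T$. By (F1),

$$
\mathrm{Ent}(T)\le\tfrac92K+\mathrm{Ent}(\Omega)+\mathrm{Ent}(T\mid\Omega,Y^*). \tag{A.5}
$$

Go through the pairs $(k,a)$, with $0\le k<J$ and $a\in[K]$, in lexicographic order. If $a\in V_{k+1}$, then *move* $(k,a)$ reveals which child of $I_a^k$ is $I_a^{k+1}$. Otherwise the move is void. These moves and $\Omega$ determine $T$.

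The *history* of a move consists of $\Omega$ and all earlier outcomes. It determines $I_b^k$ for $b\in V_k$, and $\tilde t_b$ for $b\notin V_k$.

Call a move *known* if it is void, if $I_a^k$ is irregular, or if $a\in Q$ and $k<q_a$. The history determines the outcome of a known move. Call any other move *clear* if $d_k(a)\le1/(2D)$, and *crowded* otherwise.

A crowded move with $a\in Q_k$ must have $k=q_a$. By (A.1), there are at most $K+4KJ/D\le5K$ crowded moves. At a clear move the cell is regular and $a$ did not stop, so $e_k(a)>\tau$.

Write $\tilde f_i=z_i'\theta$, where $z_i'$ is row $i$ of $(v_1(\tilde t_1),\dots,v_K(\tilde t_K),\mathbb W)$. The *current cell* of a chain is the finest one reached by the moves so far. A row is *settled* if it lies outside the current cell of every chain that has not yet reached its stopping level. The settled set grows with the moves. The history determines this set and the vectors $z_i$ of its rows.

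Before a given move, define

$$
\mu=\frac{\nu^2}{2Kn^{2A}},\qquad \Gamma=\mu I_{K+d}+\sum_{i\text{ settled}}z_iz_i',\qquad \hat\theta=\Gamma^{-1}\sum_{i\text{ settled}}z_iY_i^* .
$$

Since $\mu\|\theta\|^2\le\nu^2$, the conditional variance and squared bias of $y'\hat\theta$ are each at most $\nu^2y'\Gamma^{-1}y$. Thus, for every vector $y$ determined by $T$,

$$
E[\{y'(\hat\theta-\theta)\}^2\mid T]\le2\nu^2y'\Gamma^{-1}y. \tag{A.6}
$$

Call a move *expanding* if it multiplies $\det\Gamma$ by more than $\Lambda$. This use of a determinant is familiar from sequential least squares (Lai and Wei 1982). The determinant never decreases and stays between $\mu^{K+d}$ and $(\mu+n)^{K+d}$. Also $\mu\ge n^{-2A-2}/2$. Hence at most $CK\log n/\log\Lambda=CK(\log n)^{1/3}$ moves are expanding.

**Step 4: Predicting a clear move.** Consider a clear move $(k,a)$. For each child of $I_a^k$, let $P$ be the set of its rows outside $\bigcup_{b\in V_k\setminus\{a\}}I_b^k$. Then $|P|\ge\ell_k/(2D)$. Put $\kappa^2=\sum_{i\in P}w_{ai}^2$ and $\xi_i=w_{ai}/\kappa$. Regularity gives

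$$
\kappa^2\beta_a^2\ge e_k(a)/(8D). \tag{A.7}
$$

For $i\in P$, the history determines every coordinate of $z_i$ except the $a$th. Let $y_0$ and $y_1$ be the vector $\sum_{i\in P}\xi_iz_i$ with its $a$th coordinate replaced by $0$ and by $\kappa$, respectively. Both are determined by the history. The unmodified vector $y_*$ equals $y_1$ if this child precedes the true child, and $y_0$ if it follows the true child.

Among those $y\in\{y_0,y_1\}$ with $y'\Gamma^{-1}y\le\Lambda$, select one that minimizes $|\sum_{i\in P}\xi_iY_i^*-y'\hat\theta|$. Select $y_0$ if neither qualifies.

Suppose that the move is not expanding and that this child is not the true one. The rows of $P$ become settled at this move, and $y_*y_*'\preceq\sum_{i\in P}z_iz_i'$. The identity $\det(\Gamma+yy')=(1+y'\Gamma^{-1}y)\det\Gamma$ then shows that $y_*$ qualifies. A wrong selection therefore requires that both candidates qualify and that

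$$
\kappa|\beta_a|\le|\Delta(y_0)|+|\Delta(y_1)|,\qquad \Delta(y)=\nu\sum_{i\in P}\xi_iZ_i-y'(\hat\theta-\theta).
$$

The rows of $P$ are not used in $\hat\theta$. By (A.6), a qualifying $y$ has $E\{\Delta(y)^2\mid T\}\le3\nu^2\Lambda$. Apply Markov's inequality, (A.7), and a union bound over the children. Given $T$, the probability of a wrong selection at any child other than the true one is at most

$$
\min\{1,\ 96D^2\Lambda\nu^2/e_k(a)\}. \tag{A.8}
$$

If there is no wrong selection, the number of children assigned $y_1$ is the index of the true child or one less. This leaves at most two possible outcomes for the move.

On regular cells, $e_{k+1}(a)\le4e_k(a)/D$, and every clear move has $e_k(a)>\tau$. The sum of (A.8) over the clear moves of one chain is consequently at most

$$
3+\frac{\log(96D^2\Lambda\nu^2/\tau)}{\log(D/4)}\le C\,\frac{\log\Lambda+\log(r/\delta)}{\log D},
$$

where we used $\nu^2/\tau=8Jr^2/\delta^2$.

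By Fano's inequality for a list of two, each move has entropy, given its history and $Y^*$, at most $2\log2$ plus $\log D$ times the probability that the list fails. Count every crowded or expanding move as a failure. The chain rule gives

$$
\begin{aligned}
\mathrm{Ent}(T\mid\Omega,Y^*)&\le2KJ\log2+CK(\log n)^{1/3}\log D+CK\{\log\Lambda+\log(r/\delta)\}\\
&\le CK\{(\log n)^{2/3}+\log(r/\delta)\}.
\end{aligned}
$$

Together with (A.4) and (A.5), this proves the theorem. ∎

### A.2. Upper Bound in Theorem 1

For each $S$ of size $s$, apply Theorem 2 with $K=2s$, letting $\mathbb W$ hold the intercept and the $s$ linear terms. There are at most $(ep/s)^s$ such sets. Hence, for $1\le\delta\le r$, the set $\mathcal F_s(\mathbb X)\cap\mathbb B(g,r)$ has a $3\delta$-cover of log-cardinality at most

$$
H+Cs\{(\log n)^{2/3}+\log(r/\delta)\}. \tag{A.9}
$$

Fix a finitely supported prior on $\mathcal F_s(\mathbb X)$, and use the notation of (F2). We bound information by covering, as in Yang and Barron (1999).

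Taking $g=0$, $r=4sn^{A+1}$, and $\delta=1$ in (A.9) gives a 3-cover of the whole class with log-cardinality at most $CH$. Conditioning on the nearest center and applying (F1) gives $\mathcal I(1)\le CH$. With $t_0=1/h$, (F2) yields $n\mathcal M(t_0)\le CHh$.

Now take $g=E(f\mid Y_{t_0})$, $\delta=\sqrt s$, and $r=h^2\sqrt s$. Markov's inequality gives $\Pr(\|f-g\|>r)\le C/h^2$. Choose a center $U$ within $3\delta$ of $f$, from the cover (A.9) if $\|f-g\|\le r$ and from the global cover otherwise. By the sufficiency of $Y_1$ and the conditional form of (F1),

$$
\begin{aligned}
\mathcal I(1)-\mathcal I(t_0)&=\mathrm{MI}(f;Y_1-Y_{t_0}\mid Y_{t_0})\le\mathrm{Ent}(U\mid Y_{t_0})+\tfrac92s\\
&\le\log2+H+Cs(h^{2/3}+\log h)+CH/h^2=(1+o(1))H.
\end{aligned} \tag{A.10}
$$

For $t<1$, the vector $(Y_1-Y_t)/(1-t)$ equals $f$ plus independent noise of variance $1/(1-t)$ per coordinate. Its best convex combination with $E(f\mid Y_t)$ shows that $\mathcal M(1)\le\mathcal M(t)/\{1+(1-t)\mathcal M(t)\}$. Equivalently,

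$$
\mathcal M(t)\ge\frac{\mathcal M(1)}{1-(1-t)\mathcal M(1)}.
$$

Integrating over $[t_0,1]$ and using (F2) and (A.10), we obtain

$$
-\log\{1-(1-t_0)\mathcal M(1)\}\le(2+o(1))H/n .
$$

Since $1-e^{-x}$ is concave and vanishes at zero, $\mathcal M(1)\le(1+o(1))(1-e^{-2H/n})$. This bound is uniform over priors and designs, so (F3) completes the proof. ∎

### A.3. Lower Bound in Theorem 1

We first prove a random coding bound of the kind used for superposition codes (Joseph and Barron 2012). Let $U_1,\dots,U_m$ be independent Bernoulli($\rho$) variables. Put $V=\alpha\sum_lU_l+Z$, with $Z$ independent standard normal, and $\iota=\mathrm{MI}(U_1,\dots,U_m;V)$.

**Lemma 1.** Let the words $\omega(b,l,j)\in\{0,1\}^L$, for $b\in[B]$, $l\in[m]$, and $j\in[N]$, have independent Bernoulli($\rho$) entries. Draw a uniform message $(b,j_1,\dots,j_m)$. Observe $B$ blocks of length $L$ in standard Gaussian noise, with mean $\alpha\sum_l\omega(b,l,j_l)$ in block $b$ and zero elsewhere. Given the words, the mutual information between message and observation is at least

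$$
\min\{L\iota,\ \log B+m\log N\}-C_{m,\alpha,\rho}(1+\sqrt L).
$$

*Proof.* The information equals $-E\log\bar R$, where $\bar R$ is the average, over all messages, of the likelihood ratio against the true message. Condition on the true message, its $m$ words, and the noise in block $b$. By Jensen's inequality, replacing $\bar R$ by its conditional mean gives a lower bound.

A message with a different block has conditional mean ratio $e^{-S_*}$, where $S_*$ is the log-likelihood ratio of the true mean against zero in block $b$. By (F1), $ES_*=L\alpha^2E(\sum_lU_l)^2/2\ge L\iota$.

Next consider the messages with block $b$ whose labels differ from the true ones exactly on $\mathcal E\subset[m]$. They form a fraction at most $B^{-1}N^{|\mathcal E|-m}$ of all messages. Their conditional mean ratio is $e^{-S_{\mathcal E}}$, where $S_{\mathcal E}$ is a sum of $L$ independent copies of

$$
\log\frac{\mathsf p(V\mid U_1,\dots,U_m)}{\mathsf p(V\mid U_l,\ l\notin\mathcal E)},
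$$

and $\mathsf p$ denotes a conditional density. By independence and exchangeability, $\mathrm{MI}(U_l;V\mid U_1,\dots,U_{l-1})$ is nondecreasing in $l$. These $m$ terms sum to $\iota$, and $ES_{\mathcal E}$ is $L$ times the sum of the last $|\mathcal E|$ of them. With $x=|\mathcal E|/m$, it follows that

$$
\log B+(m-|\mathcal E|)\log N+ES_{\mathcal E}\ge(1-x)(\log B+m\log N)+xL\iota .
$$

Each of the $2^m+1$ sums $S_*$ and $S_{\mathcal E}$ has variance $O(L)$. Bounding the conditional mean of $\bar R$ by $2^m+1$ times its largest term proves the lemma. ∎

Use the construction of Section 4.1 with $L_2=\lfloor L\log s/h\rfloor$. Let $\mathcal I$ and $\mathcal M$ refer to $f^\circ$, conditionally on the marks and averaged over them.

Apply the chain rule to the $2G$ draws. For a first draw, keep only the observations on the left parts of its segment. For a second draw, keep only the right part of the chosen block. Given the earlier draws, each term has the form in Lemma 1. Therefore

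$$
\mathcal I(1)\ge G\big[\min\{L_1\iota,\log B+m\log p\}+\min\{L_2\iota,m\log s\}-O(\sqrt L+\log\log n)\big].
$$

The choices below will satisfy

$$
L=O(h),\qquad L\iota\le mh+o(h),\qquad \log B\ge m\log(n/s)-o(h). \tag{A.11}
$$

These give $L_2\iota\le m\log s+o(h)$ and $L_1\iota\le m\log(np/s)+o(h)$, so that

$$
\mathcal I(1)\ge G\{L\iota-o(h)\}. \tag{A.12}
$$

Fix $t\in(0,1)$. For some realization of the marks, the prior $\sqrt t f^\circ$ has Bayes risk at least $t\mathcal M(t)$ per coordinate. Multiply each indicator in (4.1) by its predictor. The coefficients are $O(n)$, so for large $n$ this gives a prior on $\mathcal F_s(\mathbb X)$. As $\zeta\to0$, its finitely many support points converge to those of $\sqrt tf^\circ$, and its Bayes risk converges too. By (F2),

$$
R^*\ge t\mathcal M(t)\ge\frac{2t\{\mathcal I(1)-\mathcal I(t)\}}{n(1-t)}. \tag{A.13}
$$

Reeves, Xu, and Zadik (2019) use a related passage from information to Bayes risk. By taking subsequences, we may assume $H/n\to z\in[0,\infty]$.

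*Case $z=0$.* Take $m=1$, $L=\lfloor h/\iota\rfloor$, and $B=\lfloor n/(GL)\rfloor$. Then $G\sim s$, $B\to\infty$, and (A.11) holds. Hence $\mathcal I(1)\ge(1-o(1))H$.

By (F1), $\mathcal I(t)\le tGL\alpha^2\rho/2\le t\chi H$, where $\chi=\alpha^2\rho/(2\iota)$. Thus

$$
\liminf\frac{nR^*}{2H}\ge\frac{t(1-t\chi)}{1-t}.
$$

By (F2), $\iota\sim\alpha^2\rho(1-\rho)/2$ as $\alpha\to0$. Letting $\alpha\to0$, then $\rho\to0$, and then $t\to1$ makes the right side tend to one, as required.

*Case $0<z<\infty$.* Since $h=o(n)$, we have $s\sim zn/h\to\infty$ and $\log(n/s)=o(h)$. Fix $m$, and put $v=e^{2z}-1$, $\rho=1/2$, $\alpha^2=4v/m$, $B=1$, and $L=\lfloor n/G\rfloor\sim mh/z$.

The variable $\alpha\sum_lU_l$ has variance $v$, so $\iota\le\frac12\log(1+v)=z$. Thus (A.11) holds, and (A.12) gives $\mathcal I(1)\ge n\iota-o(n)$. Over the marks and draws, each coordinate of $f^\circ$ has variance at most $v$. The Gaussian maximum-entropy bound gives $\mathcal I(t)\le\frac n2\log(1+tv)$.

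As $m\to\infty$, the central limit theorem and the lower semicontinuity of mutual information give $\iota\to\frac12\log(1+v)$. By (A.13),

$$
\liminf R^*\ge t\,\frac{\log(1+v)-\log(1+tv)}{1-t}.
$$

As $t\to1$, the right side tends to $v/(1+v)=1-e^{-2z}$.

*Case $z=\infty$.* The risk is nondecreasing in $s$. Apply the previous case with $\lfloor z'n/h\rfloor$ active predictors, and let $z'\to\infty$. ∎

### A.4. Proof of Corollary 1

Fix $s$. The left side of the claim is $\Psi(f)=2\epsilon'(f-f_0)-\|f-f_0\|^2$.

Differences of elements of $\mathcal F_s(\mathbb X)\cup\{f_0\}$ lie in at most $e^{CH}$ subspaces of dimension at most $6s+2$. By a chi-squared tail bound, with probability at least $1-e^{-H}$, every such difference $\Delta$ satisfies $|\epsilon'\Delta|\le C_0\sqrt H\|\Delta\|$. On this event, $\Psi(f)<0$ unless $\|f-f_0\|\le r=2C_0\sqrt H$.

By (A.9), the set $\mathcal F_s(\mathbb X)\cap\mathbb B(f_0,r)$ contains a $6\sqrt s$-net of size at most $e^{(1+o(1))H}$, uniformly in $s$. On the same event, replacing $f$ by its net point changes $\Psi$ by $O(\sqrt{Hs})=o(H)$.

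Each fixed $f$ has $Ee^{\Psi(f)/2}=1$. The probability that $\Psi$ exceeds $(2+\eta/2)H$ somewhere on the net is thus at most $e^{-\eta H/8}$ for large $n$. Since $H\ge s\log n$, the sum of the failure probabilities over $s\ge1$ tends to zero. ∎

### A.5. Proof of Proposition 1

Suppose $\lambda\le8$, and take $f=0$. The first $q=\min(p,n)$ predictors attain their maxima at distinct rows. A threshold just below such a maximum fits that row exactly at penalty $\lambda$. Doing so whenever $Y_i^2>8$ shows that

$$
\|Y-\hat f_\lambda\|^2\le\|Y\|^2-\sum(Y_i^2-8)_+ ,
$$

where the sum is over those $q$ rows. Since $\hat f_\lambda$ is an orthogonal projection of $Y$, it follows that $E\|\hat f_\lambda\|^2\ge qE(\epsilon_1^2-8)_+$.

Suppose $\lambda>8$, and take $f_i=x_{i1}$. Then $E\|Y\|^2\le2n$, so $\|Y\|^2\le4n$ with probability at least $1/2$. On this event, comparison with the empty model shows that the double sum in (3.1) is below $n/2$. Hence $\hat f_\lambda$ is constant on some $k\ge n/2$ rows. The values of $f$ on these rows are distinct multiples of $1/n$, so

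$$
\|\hat f_\lambda-f\|^2\ge\frac{k(k^2-1)}{12n^2}\ge cn .\qquad∎
$$
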